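\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=true]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pdt}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\II}{\mathbb I}
\newcommand{\EE}{\mathbb E}
\newcommand{\post}{\Pi_N(\cdot|D_N)}
\DeclareMathOperator{\Ex}{Ex}
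\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Computational limits for Besov priors]
{Computational limits of variational inference and sampling for Besov priors in non-linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational posteriors based on $B^\alpha_{pp}$ Besov priors are known to inherit the posterior contraction rate $\eps_N$ in non-linear inverse problems, up to logarithms. They are defined, however, by a non-convex optimization problem. We study how accurately this problem can be solved, and the posterior sampled, in time polynomial in the sample size $N$. We consider rescaled and truncated priors, and twice differentiable forward maps with polynomial growth bounds and H\"older stability of exponent $\eta\in(1/2,1)$. Both tasks can be performed from a cold start with Kullback--Leibler error $O(\Delta_N\log^CN+1/N)$. Here $\Delta_N=0$ for $1<p\le2$, and otherwise $\Delta_N=N\eps_N^{2+c_p(2\eta-1)/(1-\eta)}$ with $c_1=1$ and $c_p=p/(p-2)$ for $p>2$. This exponent is optimal whenever $\Delta_N\to\infty$, provided the smoothing degree $\kappa$ and the dimension $d$ satisfy $\kappa>d/2$ and $\alpha\ge\kappa+2d$: for each $\delta>0$ there is a quadratic forward map in the class for which error $N^{-\delta}\Delta_N$ is NP-hard under randomized reductions. So for $p=1$ and for $p>2$ there are stable inverse problems in which posterior sampling is NP-hard, while a variational approximation with the minimax prediction rate needs only $O(\log\log N)$ linearizations. For the Darcy flow problem and a subdiffusion problem with large terminal time, we give explicit smoothness conditions under which both errors tend to zero.
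\end{abstract}

\maketitle

\section{Introduction}
In groundwater modeling, tomography and many other fields, a coefficient of a partial differential equation (PDE) has to be inferred from noisy values of its solution. The Bayesian approach answers this question with a posterior distribution \cite{Stuart,Nickl}. When the smoothness of the coefficient varies in space, a common choice is a Besov prior \cite{LSS}, that is, a wavelet series with independent $p$-exponential coefficients. The Laplace case $p=1$ is the most popular one.

Each evaluation of the likelihood requires a PDE solve, which makes Markov chain Monte Carlo (MCMC) expensive. Variational inference instead minimizes the Kullback--Leibler (KL) divergence to the posterior over a simple family of measures. Zu, Jia and Wang \cite{ZJW} proved that, for Besov priors and mean-field families, the minimizer contracts at the rate
\[
\eps_N=N^{-\frac{\alpha+\kappa}{2\alpha+2\kappa+d}}
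\]
up to logarithms. Here $\alpha$ is the Besov regularity of the truth and $\kappa$ is the smoothing degree of the forward map $\cG$.

That theorem concerns the global minimizer of a non-convex functional, whereas the reason for using variational inference is computational. This leaves three questions. Can the minimizer be found in polynomial time? Is a good variational approximation ever provably cheaper than a posterior sample? Do the answers depend on $p$? All Besov priors are log-concave, so one might expect the last answer to be no.

In this paper we answer these questions for forward maps that satisfy smoothness and growth bounds (Condition \ref{con:reg}) and are H\"older stable with an exponent $\eta\in(1/2,1)$ (Condition \ref{con:stab}). The priors are rescaled as in \cite{ZJW} and truncated at a polynomial dimension. Put
\begin{equation}\label{Delta}
\omega=\frac{2\eta-1}{1-\eta},\qquad
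\Delta_N=N\eps_N^{2+c_p\omega},\qquad
c_p=\begin{cases}1,&p=1,\\ \infty,&1<p\le2,\\ p/(p-2),&p>2,\end{cases}
\end{equation}
so that $\Delta_N=0$ for $1<p\le 2$. Our results are the following.
\begin{itemize}
\item A mean-field approximation that contracts at the rate $\eps_N$ can be computed with $O(\log\log N)$ linearizations of $\cG$ (Theorem \ref{thm:fast}).
\item In polynomial time, the variational objective can be minimized and the posterior can be sampled with KL error $O(\Delta_N\log^CN+1/N)$ (Theorem \ref{thm:upper}).
\item Suppose that $\Delta_N\to\infty$, $\kappa>d/2$ and $\alpha\ge\kappa+2d$. Then improving either error by a power of $N$ is NP-hard for a suitable quadratic forward map, even though the data are generated by the model (Theorem \ref{thm:lower}).
\end{itemize}
The last two statements are the main result. For $p=1$ and $p>2$ they place the boundary of tractable Bayesian computation, in the worst case over the class, at
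\begin{equation}\label{etap}
\eta_p=\frac{c_p(\alpha+\kappa)+d}{2c_p(\alpha+\kappa)+d}>\frac12 .
\end{equation}
For the Laplace prior, $\eta_1$ is one minus the exponent of the contraction rate. In the window $1/2<\eta<\eta_p$, estimation at the rate $\eps_N$ is always easy, but exact Bayesian inference can be hard. The hardness is caused by the prior: with the same forward map and the same data, it disappears when $p$ is moved into $(1,2]$ and the wavelet weights are kept fixed (Corollary \ref{cor:sep}).

The reason is as follows. Near the truth the residual has size $\eps_N$. It interacts with the curvature of $\cG$ and gives the negative log-likelihood a negative curvature of size at most $N\eps_N^{2+\omega}$, measured in weighted wavelet coefficients. For $1<p\le2$ the function $|x|^p$ is strongly convex on bounded sets, and the prior absorbs this term. The function $|x|$ is flat away from the origin, and $|x|^p$ with $p>2$ is flat at the origin. In these flat directions the residual left by shrinkage can act as the coupling matrix of an Ising model.

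\subsection*{Related work}
Contraction of variational posteriors was studied in general by Zhang and Gao \cite{ZG}, and for non-linear inverse problems in \cite{ZJM,ZJW}. For exact posteriors under Besov priors see \cite{ADH,AW}. None of these papers bounds the cost of computation, and Agapiou and Wang \cite[Section 1]{AW} name polynomial-time bounds for Laplace priors as an open direction.

For Gaussian priors, Nickl and Wang \cite{NW} proved polynomial mixing of Langevin algorithms by showing that the posterior is log-concave near the truth; see also \cite{BN,Nickl}. Polynomial-time initializers for specific PDEs were recently constructed by Wang \cite{Wang} and Jambhale \cite{Jam}. We use the idea of local convexity from \cite{NW}, but we need the exact size of its failure. On the negative side, Bandeira, Maillard, Nickl and Wang \cite{BMNW} proved exponential hitting times for local chains with a bad initialization. Gupta et al.\ \cite{Gupta} proved cryptographic hardness of posterior sampling, with a one-way function built into the prior. Our lower bound applies to all algorithms and to a standard log-concave product prior. We are not aware of an earlier determination of the accuracy attainable in polynomial time in this setting.

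Several of our tools are borrowed. Continuation in the regularization parameter is the principle of Ramlau's TIGRA method \cite{Ramlau}, and the role of the exponent $1/2$ in local convergence appears in \cite{HQS}. Variational Bayes with repeated linearization is used in \cite{Chappell}. For convexity and stochastic gradient methods in location-scale families see \cite{CB,DGG}. Our analysis of the Langevin algorithm follows \cite{DMM}. The reduction for $p>2$ is related to the hardness of maximizing quadratic forms over $\ell^p$ balls \cite{KNS}.

\subsection*{Organization}
Section \ref{sec:setting} describes the model and the priors. Section \ref{sec:main} states the general results, and Section \ref{sec:PDE} applies them to two PDE problems. Section \ref{sec:concl} discusses their scope. The proofs are in Section \ref{sec:proofs}, except for the concentration estimates, which are in Section \ref{sec:besov}.

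\subsection*{Basic notations}
We write $Qf=\int f\,dQ$, $D(\cdot\Vert\cdot)$ for the KL divergence, $|\cdot|$ for the Euclidean norm and $\odot$ for the coordinatewise product. The letters $C,c$ denote positive constants that may change from line to line, also when they appear as exponents. The symbols $\lesssim$ and $\simeq$ hide such constants. We often use the inequality
\begin{equation}\label{KLevent}
Q(E)\le\frac{D(Q\Vert P)+\log2}{\log(1/P(E))}.
\end{equation}

\section{Statistical setting for general inverse problems}\label{sec:setting}
\subsection{Forward map and observations}
Fix $p\in[1,\infty)$, $\kappa\ge0$ and $\alpha>d/p$, and put $r=\alpha-d/p$. We identify a function with its wavelet coefficients $\theta=(\theta_k)_{k\in I}$. The index set is a disjoint union of levels $I_l$, $l\ge0$, with $|I_l|\simeq2^{ld}$, and $l(k)$ is the level of $k$. With the weights $w_k=2^{l(k)(r+d/2)}$, define
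\[
\norm{\theta}_B^p=\sum_kw_k^p|\theta_k|^p,\qquad
\norm{\theta}_\cR=\sup_kw_k|\theta_k|,\qquad
|\theta|_{-\kappa}^2=\sum_k2^{-2l(k)\kappa}\theta_k^2 .
\]
These are the sequence norms of $B^\alpha_{pp}$, $B^r_{\infty\infty}$ and $H^{-\kappa}$. They satisfy $|\theta|_{-\kappa}\le|\theta|\lesssim\norm\theta_\cR\le\norm\theta_B$. The parameter space is $\cR=\{\theta:\norm\theta_\cR<\infty\}$.

Let $\lambda$ be a probability measure on a space $\mathcal X$, and let $\cG$ map $\cR$ to bounded measurable functions on $\mathcal X$. The data $D_N=(Y_i,X_i)_{i=1}^N$ are
\[
Y_i=\cG(\theta_0)(X_i)+W_i,\qquad X_i\sim\lambda,\quad W_i\sim N(0,1),
\]
with all $X_i,W_i$ independent. We write $\norm{\cdot}_\lambda$ for the $L^2(\lambda)$ norm, and $\norm\cdot_N$ and $\pdt\cdot\cdot_N$ for the empirical norm and inner product. The negative log-likelihood is
\[
\cL(\theta)=\frac12\sum_{i=1}^N\big(Y_i-\cG(\theta)(X_i)\big)^2 .
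\]

\subsection{Besov-type priors and the variational posterior}
For real $n\ge2$ put $\eps_n=n^{-(\alpha+\kappa)/(2\alpha+2\kappa+d)}$ and $\nu_n=n\eps_n^2$. Let $\alpha_-=\alpha-d(1/p-1/2)_+$, and let $J_n$ be the least integer with $2^{-J_n(\alpha_-+\kappa)}\le\eps_n$. Let $V_n$ be the space of sequences supported on the levels $l\le J_n$, and $P_n$ the projection onto it. Then
\begin{equation}\label{bias}
\dim V_n\lesssim n,\qquad |\theta-P_n\theta|_{-\kappa}\lesssim\eps_n\norm\theta_B .
\end{equation}
For $p\le2$ this follows from $\alpha_->d/2$ and $\ell^p\subset\ell^2$. For $p>2$ it follows from $\dim V_n\simeq\nu_n$ and H\"older's inequality on each level.

\begin{definition}
The Besov prior $\Pi_n$ is the law on $V_n$ with density proportional to $\exp(-\nu_n\norm\theta_B^p/p)$. The mean-field family $\cQ_n$ consists of the laws $Q_{m,s}$ of $m+s\odot\xi$ on $V_n$, where $m\in V_n$, all $s_k>0$, and the $\xi_k$ are independent with density proportional to $e^{-|x|^p/p}$.
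\end{definition}

These are the rescaled prior and the $p$-exponential family of \cite{ZJW}, written in coefficients. For $p\ge2$ the truncation is the one used there. For $p<2$ we truncate at a higher level, so that \eqref{bias} holds on the whole Besov ball. The posterior $\post$ has density proportional to $e^{-U}$ on $V_N$, where
\[
U(\theta)=\cL(\theta)+\frac{\nu_N}p\norm\theta_B^p .
\]
The variational posterior minimizes $D(Q\Vert\post)$ over $\cQ_N$. The optimization error of $Q\in\cQ_N$ is
\[
\Ex(Q)=D(Q\Vert\post)-\inf_{Q'\in\cQ_N}D(Q'\Vert\post).
\]

\subsection{Computational cost}
A \emph{linearization} is an evaluation of $\cG(\theta)(X_i)$, $i\le N$, and of its partial derivatives in $V_N$, at one point $\theta\in V_N$. An algorithm runs in \emph{polynomial time} if it uses polynomially many linearizations and elementary operations, in expectation over its own randomness. Elementary operations are real arithmetic, comparisons, powers and logarithms, drawing a uniform, normal or $p$-exponential variable, and evaluating the fixed function $x\mapsto\EE|x+\xi_k|^p$ and its derivative.

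\section{Polynomial-time accuracy theorems}\label{sec:main}
\subsection{Conditions for the forward map}
Let $\norm\cdot_S$ be a seminorm on $\cR$ with $\norm h_S\lesssim\norm h_\cR$. Let $\cH$ be a separable Hilbert space of measurable functions on $\mathcal X$ with $\sup_x|g(x)|\lesssim\norm g_\cH$. In the PDE examples both norms are Sobolev norms.

\begin{condition}[Regularity]\label{con:reg}
The map $\cG:\cR\to\cH$ is twice continuously differentiable. There are $C,\mu\ge0$ such that, with $\Lambda(\theta)=C(1+\norm\theta_\cR)^\mu$ and for all $\theta,h,h'\in\cR$,
\begin{gather}
\norm{\cG(\theta)}_\cH\le\Lambda(\theta),\qquad
\norm{D\cG(\theta)h}_\lambda\le\Lambda(\theta)|h|_{-\kappa},\label{lip}\\
\norm{D\cG(\theta)h}_\cH\le\Lambda(\theta)\norm h_S,\qquad
\norm{D^2\cG(\theta)[h,h']}_\cH\le\Lambda(\theta)\norm h_S\norm{h'}_S.\label{smooth}
\end{gather}
\end{condition}

\begin{condition}[Stability]\label{con:stab}
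There is $\eta\in(1/2,1)$ such that, for every $M>0$ and some $C_M$,
\[
\norm{\theta-\theta'}_S\le C_M\norm{\cG(\theta)-\cG(\theta')}_\lambda^\eta
\qquad\text{whenever }\norm\theta_\cR,\norm{\theta'}_\cR\le M .
\]
\end{condition}

The bounds \eqref{lip} correspond to Condition 3.1 of \cite{ZJW}, and \eqref{smooth} is an additional requirement. The constant $C_M$ may grow arbitrarily fast. In Theorems \ref{thm:fast} and \ref{thm:upper}, the constants and the convergence of probabilities are uniform over $\norm{\theta_0}_B\le M$.

\subsection{Upper bounds}
For $n\le N$, let $\mathcal B_n$ be the box of parameters $(m,s)$ of $\cQ_n$ given by
\[
w_k|m_k|\le\log N,\qquad N^{-4}\le w_ks_k\le\log N .
\]

\begin{definition}[Tempered linearized variational inference]\label{def:alg}
Fix $q\in(1,2\eta)$ and an integer $n_0\ge4$. Let $K$ be the least positive integer with $N^{q^{1-K}}\le n_0$, and put $n_t=N^{q^{t-K}}$ for $1\le t\le K$.
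\begin{enumerate}
\item Let $m^0$ minimize $\cL(\theta)/N+\eps_{n_0}^2\norm\theta_\cR$ over the grid
\[
\Gamma=\{\theta\in V_{n_0}:\ w_k\theta_k\in n_0^{-1}\mathbb Z\cap[-n_0,n_0]\text{ for all }k\}.
\]
\item For $t=1,\dots,K$, let $\cL_t$ be $\cL$ with $\cG(\theta)$ replaced by
\[
\cG_t(\theta)=\cG(m^{t-1})+D\cG(m^{t-1})(\theta-m^{t-1}).
\]
Let $(m^t,s^t)$ minimize
\begin{equation}\label{convexprog}
\frac{n_t}NQ_{m,s}\cL_t+D(Q_{m,s}\Vert\Pi_{n_t})
\end{equation}
over $\mathcal B_{n_t}$, up to an additive error $1$.
\item Return $\tilde Q=Q_{m^K,s^K}$.
\end{enumerate}
\end{definition}

The grid does not depend on $N$, and \eqref{convexprog} is convex in $(m,s)$.

\begin{theorem}\label{thm:fast}
Let $p\ge1$, $\alpha>d/p$ and $M>0$, and assume Conditions \ref{con:reg} and \ref{con:stab}. Let $n_0$ be a sufficiently large constant, depending on $M$, $q$ and the model. Then $\tilde Q$ is computed in polynomial time with $O(\log\log N)$ linearizations. If $\norm{\theta_0}_B\le M$, then with probability tending to one
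\[
\tilde Q\norm{\cG(\theta)-\cG(\theta_0)}_\lambda^2\lesssim\eps_N^2,\qquad
\tilde Q\norm{\theta-\theta_0}_S^2\lesssim\eps_N^{2\eta}.
\]
\end{theorem}

The next theorem uses $\tilde Q$ to localize a stochastic gradient method and a Langevin algorithm. Recall $\Delta_N$ from \eqref{Delta}.

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem \ref{thm:fast} there are two randomized algorithms with the following properties. If $\norm{\theta_0}_B\le M$, then on an event for the data of probability tending to one both run in polynomial time, and:
\begin{enumerate}
\item[(i)] the first returns $Q\in\cQ_N$ with
\[
\EE[\Ex(Q)\,|\,D_N]\lesssim\Delta_N\log^CN+N^{-1};
\]
\item[(ii)] the second returns a point of $V_N$ whose law $P$, given $D_N$, satisfies
\[
D(P\Vert\post)\lesssim\Delta_N\log^CN+N^{-1}.
\]
\end{enumerate}
Both errors tend to zero if $1<p\le2$, and for the other values of $p$ if $\eta>\eta_p$.
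\end{theorem}

Since $\omega>0$, these errors are always $o(N\eps_N^2)$. They are therefore too small to be seen in a contraction rate.

\subsection{Lower bounds}
For $p=1$ or $p>2$, we have $\Delta_N\to\infty$ exactly when $\eta<\eta_p$. Let $\Theta_1=\{\theta:\sum_kw_k|\theta_k|\le1\}$. This set lies in the unit ball of $\norm\cdot_B$. Recall that \textsc{Max-Cut}, the problem of finding a largest cut in a graph, is NP-hard \cite{GJS}.

\begin{theorem}\label{thm:lower}
Let $p=1$ or $p>2$. Let $\kappa>d/2$, $\alpha\ge\kappa+2d$, $1/2<\eta<\eta_p$ and $\delta>0$. There are a design law $\lambda$ on a countable set and an explicit polynomial map $\cG$ of degree two, both independent of $N$, such that Conditions \ref{con:reg} and \ref{con:stab} hold with $\norm h_S=|h|$ and the following is true.

Suppose that a randomized polynomial-time algorithm performs one of the following tasks with probability at least $1/2$, for all large $N$ and all $\theta_0\in\Theta_1$:
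\begin{enumerate}
\item[(i)] return $Q\in\cQ_N$ with $\Ex(Q)\le N^{-\delta}\Delta_N$;
\item[(ii)] return a point whose law $P$, given $D_N$, has $D(P\Vert\post)\le N^{-\delta}\Delta_N$;
\item[(iii)] return a point whose law, given $D_N$, is within total variation distance $1/2$ of $\post$.
\end{enumerate}
Then \textsc{Max-Cut} can be solved in randomized polynomial time.
\end{theorem}

\begin{remark}
The reduction simulates the data and reads the output to an inverse polynomial precision. It therefore also applies to algorithms that perform these tasks up to exponentially small rounding errors on a Turing machine, when $\alpha,\kappa,p,\eta$ are rational and the sets $I_l$ can be listed efficiently. The conclusion is then $\mathrm{NP}=\mathrm{RP}$.
\end{remark}

\begin{corollary}\label{cor:sep}
Consider the inverse problem of Theorem \ref{thm:lower}, for which sampling from $\post$ is NP-hard over $\Theta_1$.
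\begin{enumerate}
\item[(i)] The minimax prediction rate over $\{\norm{\theta_0}_B\le1\}$ is $\eps_N$, and $\tilde Q$ attains it with $O(\log\log N)$ linearizations.
\item[(ii)] Replace $(\alpha,p)$ in the prior by $(r+d/p',p')$, where $1<p'\le2$. Then, with probability tending to one uniformly over $\Theta_1$, the posterior can be sampled in polynomial time with KL error $O(1/N)$.
\end{enumerate}
\end{corollary}

\section{Computation in two typical inverse problems}\label{sec:PDE}
Let $\mathcal X\subset\mathbb R^d$ be a bounded smooth domain and $\lambda$ the uniform distribution on it. As in \cite{ZJW}, fix a compact subset of $\mathcal X$ with non-empty interior, and a cut-off $\chi\in C_c^\infty(\mathcal X)$ equal to one on it. Let $(\psi_k)_{k\in I}$ be the Daubechies wavelets, of regularity above $\alpha$, whose supports meet this set. The scaling functions are placed in $I_0$. Put $\Psi\theta=\chi\sum_k\theta_k\psi_k$. For $\kappa\le\alpha$, the wavelet characterization of function spaces \cite[Chapter 4]{GN} gives
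\begin{equation}\label{wavelet}
\norm{\Psi\theta}_{C^b}\lesssim\norm\theta_\cR\quad(0\le b<r),\qquad
\norm{\Psi\theta}_{(H^\kappa)^*}\lesssim|\theta|_{-\kappa}.
\end{equation}
A \emph{link function} is a smooth $\Phi:\mathbb R\to\mathbb R$ with $\Phi(0)=1$, $\Phi'>0$ and bounded derivatives of every positive order.

\subsection{Darcy flow problem}
Let $g\in C^\infty(\overline{\mathcal X})$ be strictly positive, and let $\Phi$ be a link function with $\inf\Phi>0$. Define $\cG(\theta)=u_f$, where $f=\Phi(\Psi\theta)$ and
\[
\nabla\cdot(f\nabla u_f)=g\ \text{ in }\mathcal X,\qquad u_f=0\ \text{ on }\partial\mathcal X .
\]

\begin{theorem}\label{thm:Darcy}
Let $p\ge1$, $\kappa=1$ and $s=\lfloor d/2\rfloor+1$. Let $b$ be an integer with $2s+3\le b<\alpha-d/p$. Then Theorems \ref{thm:fast} and \ref{thm:upper} apply with
\[
\norm h_S=\norm{\Psi h}_{H^s},\qquad\eta=\frac{(b-1)(b-s)}{b(b+1)} .
\]
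The errors in Theorem \ref{thm:upper} tend to zero if $1<p\le2$, or if $b\ge3s+6$, or if $d\le3$ and $b\ge8$.
\end{theorem}

In particular, for $d\le3$ and $\alpha>8+d$, the posterior under the Laplace prior can be sampled in polynomial time with vanishing KL error.

\subsection{Inverse potential problem for a subdiffusion equation}
Let $\mathcal X=(0,1)$, $\beta\in(0,1)$, $a_0,a_1>0$ and $u_0,f\in L^2$ with $f\ge0$. Let $\Phi$ be a link function with values in a bounded interval $(0,M_0)$. Define $\cG(\theta)=u_q(T)$, where $q=\Phi(\Psi\theta)$ is the potential and $u_q$ solves
\[
\partial_t^\beta u-\partial_{xx}u+qu=f,\qquad u(0,t)=a_0,\quad u(1,t)=a_1,\qquad u(\cdot,0)=u_0 .
\]
Here $\partial_t^\beta$ is the Djrbashian--Caputo derivative.

\begin{theorem}\label{thm:frac}
Let $p\ge1$, $\kappa=2$ and $2<b<\alpha-1/p$. There is $T_0$ such that, for $T\ge T_0$, Theorems \ref{thm:fast} and \ref{thm:upper} apply with $\norm h_S=\norm{\Psi h}_{L^2}$ and $\eta=b/(b+2)$. The errors in Theorem \ref{thm:upper} tend to zero if $1<p\le2$ or $b\ge5/2$.
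\end{theorem}

The errors thus vanish in the whole range $p\in[1,2]$, $\alpha>2+2/p$ of the subdiffusion theorem in \cite{ZJW}.

\section{Conclusion}\label{sec:concl}
\subsection{Summary of findings}
The error of variational inference has a statistical part, an approximation part and an optimization part. The first two were bounded in \cite{ZJW}. Under Conditions \ref{con:reg} and \ref{con:stab}, the third can be reduced in polynomial time to $O(\Delta_N\log^CN+1/N)$, and the same holds for sampling. In the range of Theorem \ref{thm:lower}, the exponent of $\Delta_N$ cannot be improved unless \textsc{Max-Cut} is tractable. Among Besov priors, exactly those with $1<p\le2$ avoid this obstruction for every $\eta\in(1/2,1)$.

\subsection{Limitations and future directions}
1. The lower bound is a worst-case statement over forward maps and true parameters, and the hard map does not come from a PDE. The window $(1/2,\eta_p)$ also shrinks as $\alpha$ grows. We do not know whether the Darcy problem is hard for small $\alpha$.

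2. We make no claim for $\eta\le1/2$. At $\eta=\eta_p$ we obtain a polylogarithmic error and do not decide whether it can be made to vanish.

3. The guarantees are asymptotic. The grid $\Gamma$ has constant size but may be very large, and we have not optimized the powers of $N$ in Theorem \ref{thm:upper}.

\section{Proofs of results for inverse problems}\label{sec:proofs}
In Sections \ref{ss:norms}--\ref{ss:upper} and \ref{sec:besov} we assume Conditions \ref{con:reg} and \ref{con:stab}, fix $\theta_0$ with $\norm{\theta_0}_B\le M$, and take $N$ large. Constants do not depend on $n$, $N$ or $\theta_0$, nor on $n_0$ unless indicated. Put
\[
g_\theta=\cG(\theta)-\cG(\theta_0),\qquad\II=D\cG(\theta_0),\qquad
\norm h_{(n)}=\eps_n^{-1}\norm{\II h}_\lambda+\norm h_\cR .
\]

\subsection{Relations between the empirical, forward and parameter norms}\label{ss:norms}
\begin{lemma}\label{lem:emp}
With probability at least $1-C/\nu_N$ we have $\norm W_N\le2$ and, for all $g\in\cH$,
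\begin{equation}\label{emp}
|\pdt Wg_N|\le\eps_N\norm g_\cH,\qquad
\big|\norm g_N^2-\norm g_\lambda^2\big|\le\eps_N\norm g_\cH^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $k_x\in\cH$ represent evaluation at $x$, so that $\norm{k_x}_\cH\le C$. Consider the averages of $W_ik_{X_i}$ and of $k_{X_i}\otimes k_{X_i}-\EE\,k_{X_i}\otimes k_{X_i}$. Their second moments, in $\cH$ and in the Hilbert--Schmidt norm respectively, are at most $C/N$. Apply Chebyshev's inequality to them and to $\norm W_N^2$.
\end{proof}

From now on we work on this event.

\begin{lemma}\label{lem:norms}
Let $2\le n\le N$.
\begin{enumerate}
\item[(a)] $\norm h_S\lesssim\norm{\II h}_\lambda^\eta\norm h_\cR^{1-\eta}\le\eps_n^\eta\norm h_{(n)}$ for all $h\in\cR$.
\item[(b)] $\norm{g_\theta}_\lambda+\norm{g_\theta}_N\lesssim(1+\norm{\theta-\theta_0}_{(n)})^C\eps_n$ for all $\theta\in\cR$.
\item[(c)] If $\norm\theta_\cR\le M'$ and $\norm{g_\theta}_\lambda\le M'\eps_n$, then $\norm{\theta-\theta_0}_{(n)}\le C(M')$.
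\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\norm h_\cR=1$ and $0<t\le1$. Condition \ref{con:stab} for the pair $\theta_0+th,\theta_0$ and Taylor's formula give
\[
t\norm h_S\le C(t\norm{\II h}_\lambda)^\eta+C(t\norm h_S)^{2\eta}.
\]
Since $2\eta>1$ and $\norm h_S\le C$, a fixed small $t$ makes the last term at most half of the left side. The claim follows by homogeneity.

(b) Let $h=\theta-\theta_0$ and $x=1+\norm h_{(n)}$. By \eqref{smooth} and (a), $\norm{g_\theta}_\cH\lesssim x^C\eps_n^\eta$ and $\norm{g_\theta-\II h}_\cH\lesssim x^C\eps_n^{2\eta}$. The second bound gives $\norm{g_\theta}_\lambda\lesssim x^C\eps_n$. The first bound and \eqref{emp} then give $\norm{g_\theta}_N^2\lesssim x^C(\eps_n^2+\eps_n^{1+2\eta})$.

(c) By Taylor's formula and Condition \ref{con:stab}, $\norm{\II(\theta-\theta_0)}_\lambda\le M'\eps_n+C(M')\eps_n^{2\eta}$.
\end{proof}

For $Q\in\cQ_n$ define
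\[
\varrho_n(Q)=Q\norm{\theta-\theta_0}_{(n)},\qquad
\cF_n(Q)=\frac nNQ[\cL-\cL(\theta_0)]+D(Q\Vert\Pi_n).
\]
The functionals $\cF_N(Q)$ and $D(Q\Vert\post)$ differ by a constant. Every $Q\in\cQ_n$ is log-concave, so Borell's lemma \cite{Borell} states that
\begin{equation}\label{borell}
Q(\norm{\theta-\theta_0}_{(n)}\le x)\ge\tfrac34\quad\Longrightarrow\quad
Q(\norm{\theta-\theta_0}_{(n)}>tx)\le3^{-t/2}\quad(t\ge1).
\end{equation}
By Markov's inequality this applies with $x=4\varrho_n(Q)$. Hence a bound on $\varrho_n(Q)$ bounds all moments of $\norm{\theta-\theta_0}_{(n)}$. The next result is proved in Section \ref{sec:besov}.

\begin{proposition}\label{prop:loc}
There are constants $C_0,R$ with the following property. If $2\le n\le N/4$ or $n=N$, then with probability at least $1-C/\nu_N$:
\begin{enumerate}
\item[(a)] some $Q_n^0\in\cQ_n$ with parameters in $\mathcal B_n$ has $\cF_n(Q^0_n)\le C_0\nu_n$;
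\item[(b)] every $Q\in\cQ_n$ with $\cF_n(Q)\le(C_0+2)\nu_n$ has $\varrho_n(Q)\le R$;
\item[(c)] if $n=N$, then $\Pi_N(\norm{\theta-\theta_0}_{(N)}>R\,|\,D_N)\le e^{-\nu_N}$.
\end{enumerate}
\end{proposition}

\subsection{Tempered linearized variational inference}
\begin{proof}[Proof of Theorem \ref{thm:fast}]
We have $K=O(\log\log N)$. Up to a constant, \eqref{convexprog} equals
\[
\frac{n_t}N\EE\,\cL_t(m+s\odot\xi)+\frac{\nu_{n_t}}p\EE\norm{m+s\odot\xi}_B^p-\sum_k\log s_k .
\]
Each term is convex in $(m,s)$, and the first is an explicit quadratic. The ellipsoid method \cite{GLS} therefore solves the problem on $\mathcal B_{n_t}$ in polynomial time.

For large $N$ we have $n_1>n_0^{1/q}$ and $n_{K-1}=N^{1/q}\le N/4$. So Proposition \ref{prop:loc} holds for all of $n_1,\dots,n_K$ with probability at least $1-CK/\nu_N$, which tends to one. We show by induction that, for a constant $C_1$ and $1\le t\le K$,
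\begin{equation}\label{induct}
\norm{m^{t-1}}_\cR\le C_1,\qquad\norm{m^{t-1}-\theta_0}_S\le C_1\eps_{n_t}^{\eta/q},
\end{equation}
and that $\varrho_{n_t}(Q_{m^t,s^t})\le R+1$.

(i) \emph{Initialization.} By Chebyshev's inequality, with probability at least $1-C(n_0)/N$,
\[
\Big|\frac{\cL(\theta)-\cL(\theta_0)}N-\frac12\norm{g_\theta}_\lambda^2\Big|\le\eps_{n_0}^2\qquad\text{for all }\theta\in\Gamma .
\]
Let $n_0\ge M$. Rounding $P_{n_0}\theta_0$ towards zero gives $\theta\in\Gamma$ with $\norm\theta_\cR\le M$. By \eqref{bias} and \eqref{lip} this point has $\norm{g_\theta}_\lambda\lesssim\eps_{n_0}$. Hence
\[
\tfrac12\norm{g_{m^0}}_\lambda^2+\eps_{n_0}^2\norm{m^0}_\cR\lesssim\eps_{n_0}^2 .
\]
Condition \ref{con:stab} and $n_1\le n_0$ now give \eqref{induct} for $t=1$.

(ii) \emph{Induction step.} Assume \eqref{induct}. Write $n=n_t$, $\vartheta=2\eta/q-1>0$ and $x=1+\norm{\theta-\theta_0}_{(n)}$. By \eqref{smooth} and Lemma \ref{lem:norms}(a), the remainder $e=\cG_t(\theta)-\cG(\theta)$ satisfies $\norm e_\cH\lesssim x^C\eps_n^{1+\vartheta}$. By \eqref{emp} and Lemma \ref{lem:norms}(b),
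\[
|\cL_t(\theta)-\cL(\theta)|=N\big|\pdt{g_\theta-W}e_N+\tfrac12\norm e_N^2\big|\lesssim x^CN\eps_n^{2+\vartheta}.
\]
Let $\tilde\cF(Q)=\frac nNQ[\cL_t-\cL(\theta_0)]+D(Q\Vert\Pi_n)$. If $n_0$ is large enough, then \eqref{borell} gives
\begin{equation}\label{Fclose}
|\tilde\cF(Q)-\cF_n(Q)|\le C\nu_n\eps_n^\vartheta\le\nu_n/2\qquad\text{whenever }\varrho_n(Q)\le R+1 .
\end{equation}

Join the parameters of $Q^0_n$ to $(m^t,s^t)$ by a segment. By convexity, $\tilde\cF\le\tilde\cF(Q_n^0)+1$ on the segment. The function $\varrho_n$ is continuous on it, and $\varrho_n(Q_n^0)\le R$ by Proposition \ref{prop:loc}. Suppose that $\varrho_n(Q)=R+1$ at some point of the segment. Applying \eqref{Fclose} to $Q$ and to $Q_n^0$ gives
\[
\cF_n(Q)\le\cF_n(Q^0_n)+1+\nu_n\le(C_0+2)\nu_n ,
\]
which contradicts Proposition \ref{prop:loc}(b). Thus $\varrho_n(Q_{m^t,s^t})\le R+1$.

Jensen's inequality gives $\norm{m^t-\theta_0}_{(n)}\le R+1$. For $t<K$ we have $\eps_{n_t}=\eps_{n_{t+1}}^{1/q}$, so Lemma \ref{lem:norms}(a) gives \eqref{induct} for $t+1$. The constant obtained here does not depend on $C_1$, so the induction closes.

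For $t=K$, the two asserted bounds follow from Lemma \ref{lem:norms}(a),(b) and \eqref{borell}.
\end{proof}

\subsection{Optimization and sampling up to the convexity defect}\label{ss:upper}
Write $L=\log N$, $\eps=\eps_N$ and $\nu=\nu_N$, and work on the event of the preceding proof. For $p=1$, the gradient $\nabla U$ is formed with $\sgn0=0$.

\begin{lemma}\label{lem:defect}
Let $\theta,\theta'\in V_N$ be within distance $L^3$ of $\theta_0$ in the norm $\norm\cdot_{(N)}$. Then
\[
U(\theta')\ge U(\theta)+\pdt{\nabla U(\theta)}{\theta'-\theta}-\bar\Delta,\qquad\text{where }\bar\Delta=L^C\Delta_N .
\]
\end{lemma}
\begin{proof}
Put $h=\theta'-\theta$, $x=\norm h_\cR$, $\phi=\cG(\theta')-\cG(\theta)$ and $e=\phi-D\cG(\theta)h$. Then
\begin{equation}\label{bregman}
\cL(\theta')-\cL(\theta)-\pdt{\nabla\cL(\theta)}h=N\pdt{g_\theta-W}e_N+\frac N2\norm\phi_N^2 .
\end{equation}
By \eqref{smooth} and Lemma \ref{lem:norms}(a), $\norm e_\cH\le L^C\norm h_S^2$ and $\norm{\phi-\II h}_\cH\le L^C\eps^\eta\norm h_S$. Using \eqref{emp}, Lemma \ref{lem:norms}(b) and $2\eta>1$, we obtain
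\begin{gather*}
|\pdt{g_\theta-W}e_N|\le L^C\eps\norm h_S^2,\\
\norm\phi_N^2\ge\tfrac12\norm{\II h}_N^2-\norm{\phi-\II h}_N^2\ge\tfrac12\norm{\II h}_\lambda^2-L^C\eps\norm h_S^2 .
\end{gather*}
We now apply Lemma \ref{lem:norms}(a) and Young's inequality. Since $1/(1-\eta)=2+\omega$, the quantity \eqref{bregman} is at least
\[
N\big(\tfrac14\norm{\II h}_\lambda^2-L^C\eps\norm{\II h}_\lambda^{2\eta}x^{2-2\eta}\big)
\ge-L^CN\eps^{1/(1-\eta)}x^2=-L^C\nu\eps^\omega x^2 .
\]

The corresponding remainder of the prior term is $\nu\sum_k\beta_p(w_k\theta_k,w_k\theta_k')$, where
\[
\beta_p(y,y')=\frac{|y'|^p-|y|^p}p-\sgn(y)|y|^{p-1}(y'-y)\ge0 .
\]
We keep only an index with $w_k|h_k|=x$ and distinguish three cases.
\begin{itemize}
\item If $p=1$, we use $\beta_1\ge0$ and $x\le2L^3$. The defect is at most $L^C\nu\eps^\omega$.
\item If $1<p\le2$, then $\beta_p(y,y')\ge\frac{p-1}2(L^3+M)^{p-2}(y-y')^2$ for $|y|,|y'|\le L^3+M$. This dominates $L^C\eps^\omega x^2$ for large $N$, so there is no defect.
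\item If $p>2$, then $\beta_p(y,y')\ge c|y-y'|^p$. The defect is at most
\[
\nu\sup_{x\ge0}(L^C\eps^\omega x^2-cx^p)\le L^{C}\nu\eps^{\omega p/(p-2)} .\qedhere
\]
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) \emph{A computable drift.} Let $\bar\theta=m^K$, so that $\norm{\bar\theta-\theta_0}_{(N)}\le R+1$. Define the computable norm
\[
\norm h_\circ=\eps^{-1}\norm{D\cG(\bar\theta)h}_N+\norm h_\cR .
\]
By \eqref{smooth}, \eqref{emp} and Lemma \ref{lem:norms}(a),
\[
\big|\norm{D\cG(\bar\theta)h}_N-\norm{\II h}_\lambda\big|\lesssim\eps^{1/2}\norm h_S\lesssim\eps^{1/2+\eta}\norm h_{(N)} .
\]
Thus $\norm\cdot_\circ$ and $\norm\cdot_{(N)}$ agree within a factor $2$. For $j=1,2$ let
\[
\mathcal K_j=\{\theta\in V_N:\norm{\theta-\bar\theta}_\circ\le jL^2\}.
\]
On $\mathcal K_2$ put $\bar U=U$ and $F=\nabla U$. Outside $\mathcal K_2$ put $\bar U(\theta)=N^6\norm{\theta-\bar\theta}_\circ$, and let $F(\theta)$ be a measurably chosen subgradient of $2N^6\norm{\cdot-\bar\theta}_\circ$ at $\theta$. The weights $w_k$ are polynomially bounded on $V_N$, so $\sup|F|\le N^C$. We claim that
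\begin{equation}\label{drift}
\pdt{F(\theta)}{\theta-\theta'}\ge\bar U(\theta)-U(\theta')-\bar\Delta\qquad(\theta\in V_N,\ \theta'\in\mathcal K_1).
\end{equation}
For $\theta\in\mathcal K_2$ this is Lemma \ref{lem:defect}. Otherwise the left side is at least $2N^6(\norm{\theta-\bar\theta}_\circ-L^2)\ge\bar U(\theta)$, and $U\ge0$. We also record two crude bounds on $V_N$, which follow from \eqref{bias}, \eqref{lip}, \eqref{smooth} and $\norm W_N\le2$:
\begin{equation}\label{crude}
\begin{gathered}
U(\theta)\lesssim N^2(1+\norm\theta_\cR)^C,\\
|U(\theta)-U(\theta')|\lesssim N^2(1+\norm\theta_\cR+\norm{\theta'}_\cR)^C\norm{\theta-\theta'}_\cR .
\end{gathered}
\end{equation}

(ii) \emph{Variational inference.} Up to a constant, $\cF_N(Q_{m,s})=Q_{m,s}U-\sum_k\log s_k$. Take $Q_{m,s}$ with $\Ex(Q_{m,s})\le1/N$. Proposition \ref{prop:loc} gives $\varrho_N(Q_{m,s})\le R$, so $w_k|m_k|$ and $w_ks_k$ are bounded by a constant. Raise each $w_ks_k$ that is below $N^{-4}$ to $N^{-4}$. This decreases $-\sum_k\log s_k$, and it moves $m+s\odot\xi$ by at most $N^{-4}\max_k|\xi_k|$ in $\cR$. By \eqref{crude} we obtain $v^*=(m^*,s^*)\in\mathcal B_N$ with
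\[
\Ex(Q_{v^*})\le2/N,\qquad\varrho_N(Q_{v^*})\le R+1 .
\]

For $v=(m,s)\in\mathcal B_N$, draw $\xi$ and put $\theta=m+s\odot\xi$, $\theta^*=m^*+s^*\odot\xi$ and
\[
\hat g(v)=\big(F(\theta),\ F(\theta)\odot\xi-(1/s_k)_k\big).
\]
Since $y-1\ge\log y$,
\[
\pdt{\hat g(v)}{v-v^*}\ge\pdt{F(\theta)}{\theta-\theta^*}-\sum_k\log s_k+\sum_k\log s_k^* .
\]
We apply \eqref{drift} when $\theta^*\in\mathcal K_1$. By \eqref{borell}, the complementary event has probability at most $e^{-cL^2}$. All terms in \eqref{drift} have second moments at most $N^C$, so this event contributes at most $1/N$ to the expectation.

Next, $U\le\bar U+U^2/N^6$ everywhere, because $\bar U\ge N^6$ outside $\mathcal K_2$. Also $Q_vU^2\le N^4L^C$ by \eqref{crude}. Hence $Q_vU\le Q_v\bar U+1/N$. Together these bounds give
\[
\EE\pdt{\hat g(v)}{v-v^*}\ge\Ex(Q_v)-\bar\Delta-4/N,\qquad\EE|\hat g(v)|^2\le N^C .
\]

Start at $v_1=(m^K,s^K)$, and let $v_{t+1}$ be the projection of $v_t-\tau\hat g(v_t)$ onto $\mathcal B_N$, with a fresh $\xi$ at each step. Expanding $|v_{t+1}-v^*|^2$ and summing over $t$ gives
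\[
\frac1T\sum_{t=1}^T\EE\Ex(Q_{v_t})\le\bar\Delta+\frac4N+\frac{\operatorname{diam}(\mathcal B_N)^2}{2\tau T}+\tau N^C .
\]
Choose $1/\tau$ and $T$ as powers of $N$ so that the last two terms sum to at most $1/N$. Return $Q_{v_t}$ with $t$ uniform on $\{1,\dots,T\}$. This proves the first assertion.

(iii) \emph{Sampling.} Let $\pi$ be the posterior conditioned on $\mathcal K_1$, and let $\bar\pi$ have density proportional to $e^{-\bar U}$. With $\mathsf d=\dim V_N$,
\[
\int_{\mathcal K_2^c}e^{-\bar U}=\operatorname{vol}(\mathcal K_2)\int_1^\infty\mathsf d\,y^{\mathsf d-1}e^{-2N^6L^2y}\,dy\le\operatorname{vol}(\mathcal K_2)e^{-N^6},
\]
while $U\le N^3$ on $\mathcal K_2$. Hence $\bar\pi(\mathcal K_2^c)\le e^{-N^2}$. By Proposition \ref{prop:loc}(c) it follows that $D(\pi\Vert\bar\pi)=-\log\bar\pi(\mathcal K_1)\le1/N$.

With independent standard normal vectors $Z_t$, run
\[
\theta_1=\bar\theta+\sqrt{2\tau}Z_1,\qquad\theta_{t+1}=\theta_t-\tau F(\theta_t)+\sqrt{2\tau}Z_{t+1}.
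\]
Let $\mu_t$ be the law of $\theta_t$, let $\mu_t'$ be the law of $\theta_t-\tau F(\theta_t)$, and put $\mu_0'=\delta_{\bar\theta}$. Write $\mathcal W$ for the quadratic Wasserstein distance and $\mathsf H(\mu)=\int\mu\log\mu$. We use the evolution variational inequality for the heat flow \cite[Lemma 5]{DMM}. For laws $\mu,\pi$ with finite second moments and $\mathsf H(\pi)<\infty$, and for $\mu^+=\mu*N(0,2\tau\,\mathrm{Id})$, it states that
\[
\mathcal W^2(\mu^+,\pi)\le\mathcal W^2(\mu,\pi)-2\tau[\mathsf H(\mu^+)-\mathsf H(\pi)].
\]
We apply it with $\mu=\mu_{t-1}'$, so that $\mu^+=\mu_t$. An optimal coupling of $\mu_t$ and $\pi$, together with \eqref{drift}, gives
\[
\mathcal W^2(\mu'_t,\pi)\le\mathcal W^2(\mu_t,\pi)-2\tau[\mu_t\bar U-\pi\bar U-\bar\Delta]+\tau^2N^C .
\]
Add the two inequalities and sum over $t$. By convexity of the KL divergence, $\bar\mu=T^{-1}\sum_{t=1}^T\mu_t$ satisfies
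\[
D(\bar\mu\Vert\bar\pi)\le D(\pi\Vert\bar\pi)+\bar\Delta+\frac{CL^4}{\tau T}+\tau N^C\le\bar\Delta+\frac2N
\]
for suitable powers $1/\tau$ and $T$ of $N$. Since $\bar\Delta\le N$, \eqref{KLevent} gives $\bar\mu(\mathcal K_2)\ge1/2$.

Draw from $\bar\mu$ until the result lies in $\mathcal K_2$. This takes at most two attempts on average, and the output has law $P=\bar\mu(\cdot|\mathcal K_2)$. The measures $\bar\pi$ and $\post$ have the same conditional law on $\mathcal K_2$. The chain rule for the KL divergence therefore gives
\[
D(P\Vert\post)\le2D(\bar\mu\Vert\bar\pi)-\log\Pi_N(\mathcal K_2|D_N)\le2\bar\Delta+5/N .
\]

Finally, $\nu=\eps^{-d/(\alpha+\kappa)}$. So $\bar\Delta\to0$ if $c_p\omega>d/(\alpha+\kappa)$, and for $p\notin(1,2]$ this is the condition $\eta>\eta_p$.
\end{proof}

\subsection{The reduction from Max-Cut}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Decreasing $\delta$ makes the statement stronger, so we may assume $N^{-\delta}\Delta_N\ge1$. Since $\omega<d/(\alpha+\kappa)$ and $r\ge\alpha-d$,
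\begin{equation}\label{room}
(1+\omega)\Big(1+\frac\kappa r\Big)<\frac{(\alpha+\kappa)^2-d^2}{(\alpha+\kappa)(\alpha-d)}<\frac{\alpha+\kappa}{\alpha-d}\le2 .
\end{equation}
As $1+\omega=\eta/(1-\eta)$, this implies $\omega<1$ and $\eta<r/(r+\kappa)$.

We first fix a small rational $\iota>0$ with $10c_p\iota\le\delta/2$, and then a large integer $A$. In this proof $n$ is the number of vertices of a graph. It runs through the large powers of two, which is no restriction because isolated vertices can be added. To each $n$ we attach $N=n^A$, $\eps=\eps_N$ and $\nu=\nu_N$.

We write $\varsigma$ for any quantity of absolute value at most $n^CN^{-\iota}$, with $C$ independent of $A$. Only finitely many such estimates occur. We take $A$ so large that each of them is at most $n^{-6}$.

(i) \emph{The forward map.} Let $l=l_n$ be the first level at which $\rho=2^{-l(r+d/2)}$ satisfies $\rho^2\le(\eps N^{-4\iota})^{1+\omega}$. Thus $w_k=1/\rho$ on $I_l$. Put
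\[
a=\rho\sqrt\eps\,N^{-\iota},\qquad b=\eps N^\iota .
\]
For small $\iota$ and large $n$,
\begin{equation}\label{scales}
a\simeq\rho^{1/\eta}N^\iota,\qquad N^\iota\rho^2\le a\le b\le\rho\,2^{-l\kappa}.
\end{equation}
The last inequality uses $\rho2^{-l\kappa}=\rho^{1+\kappa/(r+d/2)}$ and \eqref{room}. Since $\alpha_-\le r+d/2$, it also shows that $l\le J_N$.

For large $A$ the levels $l_n$ are distinct and $|I_{l_n}|\ge2(n^2+2n)$. Select a \emph{block} of $n^2+2n$ indices in $I_{l_n}$. Write the scaled coordinates $w_k\theta_k$ of this block as
\[
u_i+v_i,\qquad u_i-v_i,\qquad z_{ij}\qquad(1\le i,j\le n).
\]
Indices outside all blocks are called \emph{free}. Take $\mathcal X=I$. Let $\lambda(\{k\})$ be proportional to $2^{-2l(k)\kappa}$ for free $k$, and to $n^{-3}$ on the block of $n$. The total mass is finite because $\kappa>d/2$.

Set $\cG(\theta)(k)=\theta_k$ for free $k$. On the block of $n$, let $\cG(\theta)$ take the $n^2+2n$ values
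\begin{equation}\label{hardmap}
bu_i,\qquad av_i,\qquad bz_{ij}+\rho^2\gamma_{ij}v_iv_j ,
\end{equation}
where $\gamma_{ii}=1$ and $\gamma_{ij}=n^{-4}$ for $i\ne j$.

(ii) \emph{The conditions hold.} Take $\cH=\ell^2(I)$. The numbers $\rho v_i$ are half-differences of coordinates of $\theta$, and $a,b\le\rho$. So $\cG$ is the sum of a bounded linear map and a bounded quadratic map on $\ell^2$. This gives \eqref{smooth} and the first part of \eqref{lip}. On a block, \eqref{scales} bounds the Euclidean operator norm of $D\cG(\theta)$ by
\[
C(b/\rho+n\rho\norm\theta_\cR)\lesssim(1+\norm\theta_\cR)2^{-l\kappa}.
\]
With the choice of $\lambda$ on the free indices, this gives the second part of \eqref{lip}.

Let $\norm\theta_\cR,\norm{\theta'}_\cR\le M$, and put $h=\theta-\theta'$ and $e=\norm{\cG(\theta)-\cG(\theta')}_\lambda\le C_M$. For every $j\ge0$, the free part of $h$ has squared norm at most $C_M(2^{2j\kappa}e^2+2^{-2jr})$. Optimizing in $j$ bounds its norm by $C_Me^{r/(r+\kappa)}\le C_Me^\eta$.

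On a block, each value in \eqref{hardmap} changes by at most $Cn^{3/2}e$. Solve for $u$ and $v$ and then for $z$, using $\rho^2\le a\le b$. Each scaled coordinate then changes by at most $C_M\min(1,n^{3/2}e/a)$. So the block part of $h$ has norm at most
\[
C_Mn^{5/2}\rho a^{-\eta}e^\eta\le C_Mn^{5/2}N^{-\iota\eta}e^\eta .
\]
This is summable over $n$ for large $A$, which proves Condition \ref{con:stab}.

(iii) \emph{Encoding a graph.} Given a graph on $\{1,\dots,n\}$, define signs $J_{ij}$ as follows. Put $J_{ii}=1$. For $i<j$ put $J_{ij}=J_{ji}=-1$ if $\{i,j\}$ is an edge, and $J_{ij}=-J_{ji}=1$ otherwise. Let $H(y)=\sum_{i\ne j}J_{ij}y_iy_j$. For $\sigma\in\{\pm1\}^n$, $H(\sigma)$ is four times the size of the cut $\sigma$, minus twice the number of edges. Let $H^*$ be its maximum over $\sigma$.

Put $\tau=1/(3n^2)$. Let $\theta_0$ vanish outside the block of $n$, and on this block let
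\[
v_i=0,\qquad z_{ij}=\tau J_{ij},\qquad u_i=u^0:=\begin{cases}\tau,&p=1,\\0,&p>2.\end{cases}
\]
Then $\theta_0\in\Theta_1$, and $D_N$ can be simulated in time polynomial in $n$.

The posterior is the product of its marginal $\pi_n$ on the block and its marginal on the other coordinates. With probability tending to one, each index of the block is observed at least $cNn^{-3}$ times, and the standardized mean of the noise there is at most $n$ in absolute value. We work on this event. In the scaled coordinates $\pi_n\propto e^{-U_n}$, where
\begin{align*}
U_n={}&\sum_i\Big[\frac{K_i}2(u_i-\hat u_i)^2+\frac\nu p\big(|u_i+v_i|^p+|u_i-v_i|^p\big)\Big]
+\frac12\sum_i\big(\sqrt{N_i}\,av_i-\zeta_i\big)^2\\
&+\sum_{i,j}\Big[\frac{K_{ij}}2\Big(z_{ij}+\frac{\rho^2}b\gamma_{ij}v_iv_j-\hat z_{ij}\Big)^2+\frac\nu p|z_{ij}|^p\Big].
\end{align*}
Here $N_i\le N$ and $|\zeta_i|\le n$. Each $K_i$ and $K_{ij}$ is $b^2$ times a number of observations, so it is at least $c\nu N^{2\iota}n^{-3}$. Also $|\hat u_i-u^0|\le n/\sqrt{K_i}$ and $|\hat z_{ij}-\tau J_{ij}|\le n/\sqrt{K_{ij}}$. Hence
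\[
\nu/K_i,\quad\nu/K_{ij},\quad\hat u_i-u^0,\quad\hat z_{ij}-\tau J_{ij},\quad\rho^2/b
\]
are all of type $\varsigma$. Define
\[
\Xi=\frac{\nu\tau^{p-1}\rho^2}b,\qquad
v_*=\begin{cases}\tau,&p=1,\\(\Xi/\nu)^{1/(p-2)},&p>2,\end{cases}\qquad E=\Xi v_*^2 .
\]
We have $\Xi/\nu\simeq\tau^{p-1}\eps^\omega N^{-(5+4\omega)\iota}$ and $\omega<1$. So for large $A$,
\begin{equation}\label{energy}
E\le\nu,\qquad n^{-4}E\ge N^{-10c_p\iota}\Delta_N\ge N^{-\delta/2}\Delta_N\ge N^{\delta/2}.
\end{equation}

(iv) \emph{Near-minimizers are maximum cuts.} Evaluating $U_n$ at the truth gives $\min U_n\le\nu+2n^4\le2\nu$. If some $|v_i|>3$, then $U_n\ge3^p\nu/p\ge3\nu$. So assume $\max_i|v_i|\le3$, put $y=v/v_*$, and minimize over $u$ and $z$. We treat the three sums in $U_n$ in reverse order.

Consider the convex function $\phi(x)=\min_z[\frac K2(z-x)^2+\frac\nu p|z|^p]$. For $|x|\le1$ the minimizer $z^*$ satisfies $|z^*-x|\le\nu/K$, and $\phi'(x)=\nu\sgn(z^*)|z^*|^{p-1}$ if $z^*\ne0$. For $K=K_{ij}$ and $x=\tau J_{ij}+\varsigma$ this gives $\phi'(x)=\nu\tau^{p-1}J_{ij}(1+\varsigma)$. By the mean value theorem, the minimum of the third sum is
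\[
\text{const}-E\big(|y|^2+n^{-4}H(y)+\varsigma|y|^2\big),
\]
where the constant does not depend on $y$.

The second sum lies between $0$ and $Na^2|v|^2+n^3$. Since $Na^2=\tau^{1-p}N^{-\iota}\Xi$, it equals $E\varsigma(1+|y|^2)$ by \eqref{energy}.

Let $\psi_i(v_i)$ be the minimum over $u_i$ of the $i$th term of the first sum. We claim that there are constants $C_i$ such that
\begin{equation}\label{well}
\psi_i(v_*y_i)/E-y_i^2\ge C_i+c(|y_i|-1)^2-|\varsigma|,
\end{equation}
and such that the left side equals $C_i+\varsigma$ at two points $y_i=\pm(1+\varsigma)$.

If $p>2$, then $\psi_i(v_i)\ge\frac{2\nu}p|v_i|^p$ by convexity. The choice $u_i=0$ gives $\psi_i(v_i)\le\frac{2\nu}p|v_i|^p+n^2$. Since $\nu v_*^p=E$, the left side of \eqref{well} is $\frac2p|y_i|^p-y_i^2+\varsigma$. The function $\frac2p|y|^p-y^2$ has non-degenerate global minima at $\pm1$, has no other global minima, and grows faster than $y^2$. This proves the claim.

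If $p=1$, the prior term is $2\nu\max(|u_i|,|v_i|)$. Hence $\psi_i(v_i)\ge\psi_i(0)$, with equality for $|v_i|\le\hat u_i-2\nu/K_i=\tau(1+\varsigma)$. Moreover $\psi_i(v_i)\ge2\nu|v_i|$ and $\psi_i(0)\le2\nu\hat u_i$. Since $\nu\tau/E=b/(\rho^2\tau)\ge3/\tau\ge|y_i|$, we get
\[
\frac{\psi_i(v_i)-\psi_i(0)}E\ge2|y_i|\big(|y_i|-\hat u_i/\tau\big)_+\ge2|y_i|(|y_i|-1)_+-|\varsigma| .
\]
The claim follows with $C_i=\psi_i(0)/E-1$, because $2x(x-1)_+-x^2\ge-1+(x-1)^2$ for $x\ge0$.

Now let $\sigma\in\{\pm1\}^n$ be a sign vector nearest to $y$, and put $x=|y-\sigma|$. Then $|y|^2\le2n+2x^2$, and for large $n$
\[
n^{-4}|H(y)-H(\sigma)|\le n^{-3}x(2\sqrt n+x)\le\frac c4x^2+Cn^{-5}.
\]
We add the three contributions and compare with a point $y_i=\sigma_i^*(1+\varsigma)$, where $\sigma^*$ is a maximum cut. This gives
\[
\frac{U_n-\min U_n}E\ge\frac c2x^2+n^{-4}\big(H^*-H(\sigma)\big)-Cn^{-5}.
\]
Let $\mathcal C$ be the set on which $|v/v_*-\sigma^*|\le1/2$ for some maximum cut $\sigma^*$. A cut that is not maximal has $H^*-H(\sigma)\ge4$. Including the case $\max_i|v_i|>3$, we conclude that for large $n$
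\begin{equation}\label{gap}
U_n\ge\min U_n+3n^{-4}E\qquad\text{outside }\mathcal C .
\end{equation}

(v) \emph{From energy to probability.} Put $\tilde U=U_n-\min U_n$. If $0\le x\le\nu$ and $\tilde U\ge x$, then $\tilde U\ge x-3+U_n/\nu$. The function $U_n/\nu$ dominates the sum of $|w_k\theta_k|^p/p$ over the block. Therefore
\begin{equation}\label{volume}
\int_{\{\tilde U\ge x\}}e^{-\tilde U}\le e^{-x+Cn^2}\qquad(0\le x\le\nu).
\end{equation}
Let $Q^\sharp$ be the $p$-exponential product measure on the block that is centered at a minimizer of $U_n$ and has scales $N^{-3}$ in the scaled coordinates. Then $Q^\sharp\tilde U\le1$ and $\mathsf H(Q^\sharp)\le Cn^2\log N$. In the identity
\[
0\le D(Q^\sharp\Vert\pi_n)=Q^\sharp\tilde U+\mathsf H(Q^\sharp)+\log\int e^{-\tilde U},
\]
non-negativity gives $\int e^{-\tilde U}\ge e^{-Cn^2\log N}$, and \eqref{volume} with $x=0$ bounds the right side. With \eqref{energy}, \eqref{gap} and \eqref{volume} we obtain
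\begin{equation}\label{blockmass}
D(Q^\sharp\Vert\pi_n)\le Cn^2\log N,\qquad\pi_n(\mathcal C^c)\le\exp(-N^{-\delta/2}\Delta_N).
\end{equation}

In task (ii), the block marginal of $P$ has divergence at most $N^{-\delta}\Delta_N$ from $\pi_n$. In task (i), both $Q$ and the posterior factorize over the block and its complement. Replacing the block factor $Q_{\rm bl}$ of $Q$ by $Q^\sharp$ shows that
\[
D(Q_{\rm bl}\Vert\pi_n)\le\Ex(Q)+Cn^2\log N .
\]
In both cases \eqref{KLevent} and \eqref{blockmass} show that a draw lies in $\mathcal C$ with probability $1-o(1)$. In task (iii) this probability is at least $1/2-o(1)$.

So we simulate $D_N$, run the algorithm, take one draw and return the signs of $v$. For large $n$ the result is a maximum cut with probability at least $1/5$. Repeating this and keeping the largest cut completes the reduction. On $\mathcal C$ we have $|v_i|\ge v_*/2\ge N^{-C}$, so the signs are not affected by sufficiently small inverse polynomial errors.
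\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
(i) The upper bound is Theorem \ref{thm:fast}. For the lower bound take a level $j$ with $2^{jd}\simeq\nu_N$. At least half of its indices are free. Give them the values $\pm c2^{-j(\alpha+d/2)}$ and set all other coordinates to zero. For small $c$ these sequences lie in the unit Besov ball. Two of them that differ in one sign give laws of $D_N$ with KL divergence $O(c^2)$, and their squared prediction distance is of order $c^2/N$. Assouad's lemma gives a squared prediction error of order at least $\nu_N/N=\eps_N^2$.

(ii) Conditions \ref{con:reg} and \ref{con:stab} depend on $(\alpha,p)$ only through $r$, which is unchanged. The set $\Theta_1$ lies in the unit ball of the new Besov norm. Apply Theorem \ref{thm:upper}.
\end{proof}

\subsection{The Darcy flow problem}
\begin{proof}[Proof of Theorem \ref{thm:Darcy}]
Here $\Lambda$ denotes any bound of the form $C(1+\norm\theta_\cR)^C$. By \eqref{wavelet}, the functions $f$, $1/f$, $\Phi'(\Psi\theta)$ and $\Phi''(\Psi\theta)$ have $C^b$ norm at most $\Lambda$. Let $L_f=\nabla\cdot(f\nabla\,\cdot\,)$ with Dirichlet conditions. Start from the energy estimate and apply regularity for the Laplacian repeatedly to $\Delta u=(\varphi-\nabla f\cdot\nabla u)/f$. This gives
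\[
\norm{L_f^{-1}\varphi}_{H^{j+1}}\le\Lambda\norm\varphi_{H^{j-1}}\qquad(1\le j\le b).
\]
In particular $\norm{u_f}_{C^2}\lesssim\norm{u_f}_{H^{b+1}}\le\Lambda$. Put $f_h=\Phi'(\Psi\theta)\Psi h$ and $f_{hh'}=\Phi''(\Psi\theta)\Psi h\,\Psi h'$. The map $\cG$ is smooth, and differentiating the equation gives
\begin{align*}
D\cG(\theta)h&=-L_f^{-1}\nabla\cdot(f_h\nabla u_f),\\
D^2\cG(\theta)[h,h']&=-L_f^{-1}\nabla\cdot\big(f_{hh'}\nabla u_f+f_h\nabla D\cG(\theta)h'+f_{h'}\nabla D\cG(\theta)h\big).
\end{align*}
Since $H^s$ is an algebra, \eqref{smooth} holds with $\cH=H^{s+1}$. For $\varphi\in L^2$,
\[
|\pdt{D\cG(\theta)h}\varphi_{L^2}|=\Big|\int f_h\nabla u_f\cdot\nabla L_f^{-1}\varphi\Big|\le\Lambda\norm{\Psi h}_{(H^1)^*}\norm\varphi_{L^2}.
\]
With \eqref{wavelet} this gives \eqref{lip}.

We use the stability estimate of \cite[Lemma 24]{NGW}. For strictly positive $g$, it gives
\[
\norm{f-f'}_{L^2}\lesssim\norm{u_f-u_{f'}}_{H^2}
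\]
for conductivities that equal one near the boundary, are bounded away from zero, and range over a bounded subset of $H^b$, $b>d/2+2$. On a ball of $\cR$ we also have $\norm{\Psi(\theta-\theta')}_{L^2}\lesssim\norm{f-f'}_{L^2}$, since $\Phi'>0$. Interpolation on this ball gives
\[
\norm{u_f-u_{f'}}_{H^2}\lesssim\norm{u_f-u_{f'}}_{L^2}^{\frac{b-1}{b+1}},\qquad
\norm{\Psi(\theta-\theta')}_{H^s}\lesssim\norm{\Psi(\theta-\theta')}_{L^2}^{\frac{b-s}b}.
\]
This proves Condition \ref{con:stab} with the stated $\eta$. The exponent increases with $b$, and at $b=2s+3$ it equals $(s^2+4s+3)/(2s^2+7s+6)>1/2$.

If $b\ge3s+6$, then $1-\eta<(s+2)/b\le1/3$, so $\omega>1>d/(\alpha+1)$. If $d\le3$ and $b\ge8$, then $\eta\ge7/12$, so $\omega\ge2/5>d/(\alpha+1)$. Since $c_p\ge1$, the errors vanish in both cases.
\end{proof}

\subsection{The inverse potential problem for a subdiffusion equation}
\begin{proof}[Proof of Theorem \ref{thm:frac}]
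The argument is a perturbation for large $T$, in the spirit of \cite{JZ,ZJM}. Let $\mathcal V=H^2\cap H_0^1$. For $0\le q\le M_0$, let $\phi_q$ solve $-\phi''+q\phi=f$ with boundary values $a_0,a_1$. Then $\norm{\phi_q}_{H^2}\le C$, and $\phi_q\ge c$ by the maximum principle.

Let $R_q(\zeta)=(\zeta-\partial_{xx}+q)^{-1}$ with Dirichlet conditions. By the spectral theorem, $R_q(\zeta)$ is bounded as a map $L^2\to\mathcal V$, $H^{-1}\to H_0^1$ and $\mathcal V^*\to L^2$, uniformly in $q$ and in $|\arg\zeta|\le3\pi/4$. The operator $R_q(0):\mathcal V^*\to L^2$ is an isomorphism with uniform bounds. Laplace inversion gives
\[
u_q(T)=\phi_q+\int R_q(z^\beta)(u_0-\phi_q)\,d\mu_T(z),\qquad d\mu_T=\frac{e^{zT}z^{\beta-1}}{2\pi i}\,dz .
\]
The integral runs over the rays $\arg z=\pm3\pi/4$, and $\mu_T$ has total variation $CT^{-\beta}$.

For $e=q-q'$ we have $\phi_q-\phi_{q'}=-R_q(0)(e\phi_{q'})$ and $R_q-R_{q'}=-R_qeR_{q'}$. Multiplication by $e$ maps $H^1$ to $H^{-1}$ with norm at most $C\norm e_{L^1}$. These identities therefore show that $q\mapsto u_q(T)\in H^1$ is smooth, and that its first two derivatives are uniformly bounded with respect to the $L^1$ norm. The chain rule gives \eqref{smooth} and the first part of \eqref{lip}, with $\cH=H^1$.

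The same identities give
\begin{align*}
u_q(T)-u_{q'}(T)={}&-R_q(0)(e\phi_{q'})\\
&+\int R_q(z^\beta)\big[R_q(0)(e\phi_{q'})-eR_{q'}(z^\beta)(u_0-\phi_{q'})\big]d\mu_T(z).
\end{align*}
Multiplication by an $H^2$ function is bounded on $\mathcal V$, and hence on $\mathcal V^*$. This applies to $\phi_{q'}$, to $1/\phi_{q'}$ and to $R_{q'}(z^\beta)(u_0-\phi_{q'})$. So the first term has $L^2$ norm comparable to $\norm e_{\mathcal V^*}$, and the integral has norm at most $CT^{-\beta}\norm e_{\mathcal V^*}$. For $T\ge T_0$ it follows that
\[
\norm{u_q(T)-u_{q'}(T)}_{L^2}\simeq\norm{q-q'}_{\mathcal V^*}.
\]

The upper bound gives $\norm{D\cG(\theta)h}_\lambda\lesssim\norm{\Phi'(\Psi\theta)}_{H^2}\norm{\Psi h}_{(H^2)^*}$. Since $r>2$, \eqref{wavelet} yields the second part of \eqref{lip}. For the stability estimate, note that $e$ is supported in $\operatorname{supp}\chi$ and is bounded in $H^b$ on balls of $\cR$. Hence, on such a ball,
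\[
\norm{\Psi(\theta-\theta')}_{L^2}\lesssim\norm e_{L^2}\lesssim\norm e_{H^{-2}(\mathbb R)}^{b/(b+2)}\lesssim\norm e_{\mathcal V^*}^{b/(b+2)}.
\]
This proves Condition \ref{con:stab}. Finally, $\omega=(b-2)/2$, which exceeds $1/(\alpha+2)$ when $b\ge5/2$.
\end{proof}

\section{Proofs of the concentration estimates for Besov priors}\label{sec:besov}
The arguments here follow the prior mass and testing method of \cite{ZG,ZJW}. We include them because we need bounds that hold for all $Q\in\cQ_n$ at once, and also for tempered likelihoods. Write $\eps=\eps_n$, $\nu=\nu_n$ and $\sigma_k=\nu^{-1/p}/w_k$, so that $\Pi_n=Q_{0,\sigma}$. Let $j\le J_n$ be the least integer with $2^{-j(\alpha+\kappa)}\le\eps$. Then $2^{jd}\simeq\nu$, we have $j=J_n$ if $p\ge2$, and
\begin{equation}\label{level}
\sum_{k\in I_l}2^{-2l\kappa}\sigma_k^2\simeq\eps^2\,2^{-2(l-j)(r+\kappa)}.
\end{equation}

\subsection{A reference measure and a sieve}
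\begin{lemma}\label{lem:ref}
Let $m=P_n\theta_0$, $s_k=\sigma_k2^{-(j-l(k))_+(r+\kappa+d/2)}$ and $Q_n^0=Q_{m,s}$. Then $(m,s)\in\mathcal B_n$, and
\[
D(Q_n^0\Vert\Pi_n)\lesssim\nu,\qquad Q_n^0\big[(1+\norm{g_\theta}_\cH^2)\norm{g_\theta}_\lambda^2\big]\lesssim\eps^2 .
\]
\end{lemma}
\begin{proof}
We have $w_k|m_k|\le M$ and $n^{-1/2}\lesssim w_ks_k\le1$, so $(m,s)\in\mathcal B_n$. Since $\EE|\xi_k|^p=1$, coordinate $k$ contributes
\[
\log\frac{\sigma_k}{s_k}-\frac1p+\frac{\EE|m_k+s_k\xi_k|^p}{p\sigma_k^p}
\]
to the divergence. For $l(k)\le j$ this is at most $C(1+j-l(k))+C|m_k/\sigma_k|^p$. Levels above $j$ occur only for $p<2$. There $s_k=\sigma_k$, and the inequality $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$ bounds the contribution by $|m_k/\sigma_k|^p$. The total is at most $C2^{jd}+C\nu M^p$.

By \eqref{bias} and \eqref{level}, $Q_n^0|\theta-\theta_0|_{-\kappa}^4\lesssim\eps^4$. Under $Q^0_n$ we have $\norm\theta_\cR\le M+\nu^{-1/p}\max_k|\xi_k|$, so each moment of $\norm\theta_\cR$ is bounded uniformly in $n$. The second bound follows from \eqref{lip} and the Cauchy--Schwarz inequality.
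\end{proof}

\begin{lemma}\label{lem:sieve}
For every $T\ge1$ there is a set $S_T\subset V_n$ with $\Pi_n(S_T^c)\le e^{(C-T)\nu}$, where $C$ does not depend on $T$. On $S_T$ we have $\norm\theta_\cR\le C_T$. Moreover $S_T$ is covered by $e^{C_T\nu}$ balls of $|\cdot|_{-\kappa}$-radius $C_T\eps$ with centers in $S_T$.
\end{lemma}
\begin{proof}
Let $t_k^p=8pd(l(k)-j)_+$, and put
\[
\Upsilon(\theta)=\frac1{2p}\sum_k(|\theta_k|/\sigma_k-t_k)_+^p,\qquad S_T=\{\Upsilon\le T\nu\}.
\]
We have $\EE\exp\{(|\xi_k|-t)_+^p/(2p)\}\le1+Ce^{-t^p/(4p)}$. Hence
\[
\log\Pi_ne^\Upsilon\lesssim\sum_l2^{ld}e^{-2d(l-j)_+}\lesssim\nu,
\]
and Markov's inequality gives the first claim.

Every $\theta\in S_T$ splits as $\theta'+\theta''$, with $\norm{\theta'}_B^p\le2pT$ and $|\theta_k''|\le\sigma_kt_k$. By \eqref{level}, $|\theta''|_{-\kappa}\lesssim\eps$. Also $\norm{\theta''}_\cR^p\lesssim J_n/\nu\lesssim1$. The unit ball of $\norm\cdot_B$ has metric entropy $O(u^{-d/(\alpha+\kappa)})$ at radius $u$ in $|\cdot|_{-\kappa}$ \cite[Section 3.3]{ET}. Taking $u=\eps$ gives the covering bound, and doubling the radius moves the centers into $S_T$.
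\end{proof}

\subsection{Localization of the variational objective}
\begin{proof}[Proof of Proposition \ref{prop:loc}]
We have
\[
Q_n^0[\cL-\cL(\theta_0)]=\sum_{i=1}^N\Big(\tfrac12Q_n^0[g_\theta(X_i)^2]-W_iQ_n^0[g_\theta(X_i)]\Big).
\]
By Lemma \ref{lem:ref}, these independent terms have mean and second moment $O(\eps^2)$. So the sum is $O(N\eps^2)$, except with probability $C/(N\eps^2)\le C/\nu_N$. This proves (a).

For constants $T,T'$ to be chosen, let $\mathcal E=\{\theta\in S_T:\norm{g_\theta}_\lambda\le T'\eps\}$. By Lemma \ref{lem:norms}(c), $\norm{\theta-\theta_0}_{(n)}$ is bounded on $\mathcal E$. In view of \eqref{borell}, it suffices to show that $Q(\mathcal E)\ge3/4$ for the measures $Q$ in (b), and that $\Pi_N(\mathcal E^c|D_N)\le e^{-\nu}$ when $n=N$. The Hellinger affinity between the laws of one observation under $\theta$ and $\theta'$ is
\[
\int e^{-(\cG(\theta)-\cG(\theta'))^2/8}\,d\lambda .
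\]
So on $S_T\cup\{\theta_0\}$ the Hellinger distance is comparable to $\norm{\cG(\theta)-\cG(\theta')}_\lambda$.

(i) \emph{The case $n=N$.} We use the standard Hellinger tests \cite[Section 7.1]{GN}. If a class of laws is covered by $\mathcal N$ Hellinger balls of radius $u$, there is a test with type I error at most $\mathcal Ne^{-cNu^2}$. Its type II error is at most $e^{-cNu^2}$ on the members of the class at distance at least $4u$ from the truth. By Lemma \ref{lem:sieve} and \eqref{lip}, for $T'$ large in terms of $T$ we obtain a test with type I error at most $e^{-\nu}$ and type II error at most $e^{-T\nu}$ on $S_T\setminus\mathcal E$.

By Fubini's theorem and Markov's inequality, with probability at least $1-Ce^{-\nu}$,
\[
\int_{\mathcal E^c}e^{\cL(\theta_0)-\cL}\,d\Pi_N\le e^{(C-T)\nu},\qquad
Z:=\int e^{\cL(\theta_0)-\cL}\,d\Pi_N\le e^\nu .
\]
We have $D(Q\Vert\post)=\cF_N(Q)+\log Z$. Taking $Q=Q_N^0$ gives $Z\ge e^{-C_0\nu}$. Hence $\Pi_N(\mathcal E^c|D_N)\le e^{(C+C_0-T)\nu}$, which proves (c) for large $T$. A measure $Q$ as in (b) has $D(Q\Vert\post)\le(C_0+3)\nu$. As in \cite{RS}, \eqref{KLevent} then gives $Q(\mathcal E^c)\le1/4$ for large $T$.

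(ii) \emph{The case $n\le N/4$.} We use the change of measure argument of \cite{Zhang}. Let $\mathsf r(\theta)=-\log\int e^{-g_\theta^2/8}\,d\lambda\ge0$. The integral
\[
\int\exp\big\{N\mathsf r-\tfrac12(\cL-\cL(\theta_0))\big\}\,d\Pi_n
\]
has expectation one. So it is at most $e^{\nu_N}$ with probability at least $1-e^{-\nu_N}$. On this event the Donsker--Varadhan inequality gives, for all $Q\in\cQ_n$,
\[
NQ\mathsf r-\tfrac12Q[\cL-\cL(\theta_0)]\le D(Q\Vert\Pi_n)+\nu_N .
\]
Multiply by $2n/N\le1/2$ and use $n\nu_N/N\le\nu$. For $Q$ as in (b) this yields
\[
2nQ\mathsf r+\tfrac12D(Q\Vert\Pi_n)\le\cF_n(Q)+2\nu\le(C_0+4)\nu .
\]
By \eqref{KLevent} and Lemma \ref{lem:sieve}, $Q(S_T^c)\le1/8$ for large $T$. On $S_T$ we have $\mathsf r(\theta)\ge c_T\norm{g_\theta}_\lambda^2$. Markov's inequality then gives $Q(S_T\setminus\mathcal E)\le1/8$ for large $T'$.
\end{proof}

\end{document}
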